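# A Nearly Quadratic Oracle Algorithm for Convex Cost Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper shows that, given one integral base, a minimum cost integral submodular flow with separable convex costs can be found with $\mathrm{O}(n^2\log^3 n\,\log^2(nmU))$ calls to an oracle for exchange capacities. Here $n$ and $m$ count the vertices and arcs, and $U$ bounds the capacities and the submodular function. The number of calls does not depend on the costs. The algorithm is deterministic, makes its calls at fractional bases, and runs in polynomial time; cost values are assumed rational. A deterministic algorithm that sees the submodular function only through this oracle needs $\Omega(n^2)$ calls.

## 1 Introduction

The submodular flows of Edmonds–Giles [4] give a common description of network flows, polymatroid intersection, and several connectivity problems in directed graphs. The classical algorithms, such as that of Cunningham–Frank [3], learn about the submodular function by asking for exchange capacities. Since each answer may amount to a submodular function minimization, the number of questions is a basic measure of efficiency.

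Iwata [10] gave the first polynomial algorithm for integral submodular flows with separable convex costs. It performs $\mathrm{O}(n^2\log U)$ shortest path computations, each in a network built from exchange capacities. For linear costs, Fleischer–Iwata–McCormick [5] brought the number of exchange capacities down to $\mathrm{O}(n^4\min\{\log U,n^2\log n\})$. Iwata–McCormick–Shigeno [11] obtained $\mathrm{O}(n^4\log(nC))$, where $C$ bounds the integral costs, and extended their method to convex costs. For feasibility alone, Fujishige–Zhang [8] need $\mathrm{O}(n^3)$.

Lee–Sidford–Wong [13] solve the linear cost problem with $\mathrm{O}(n\log(nCU))$ greedy bases. A greedy base costs $n$ function values, or $\mathrm{O}(n^2)$ exchange capacities. Their method is therefore nearly quadratic for an evaluation oracle but cubic for exchange capacities, and in both cases the count depends on $C$. We know of no published subcubic bound on the number of exchange capacities, even for feasibility.

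The aim of this paper is to reduce that number to $\mathrm{O}(n^2\log^3 n\,\log^2(nmU))$ for arbitrary separable convex costs with rational values. We also show that the exponent two is best possible for this oracle.

The difficulty is that the oracle answers only at bases, and that exchanges which are feasible separately need not be feasible together. For example, let $n$ be even and consider the two functions equal to $1$ and to $\min\{|X|,n-|X|\}$ on the nonempty proper subsets $X$. All exchange capacities at the zero base equal one for both. A vector with half its entries $1$ and half $-1$ is a base of the second function, but it must be divided by $n/2$ to become a base of the first. Thus even a full table of exchange capacities says little about how far we may move.

We prove that any two bases are joined by a flow that crosses every set by at most $\mathrm{O}(\log^3 n)$ times the sum of its two slacks. Such a flow lets us travel between the bases with nearly linearly many exchanges. The flow is unknown, so the algorithm guesses it together with the destination, by maximizing a product of two determinants. Every trip, whether it succeeds or fails, lowers this maximum by a constant factor.

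Several ingredients come from earlier work. The routing theorem uses Razborov's argument on submodular complexity measures [14], and random partitions at many scales as used for transportation distances by Charikar [2]. The potential extends the inscribed ellipsoid method of Tarasov–Khachiyan–Erlikh [15]. Fixing constraints with large multipliers is familiar from Fujishige–Röck–Zimmermann [7], and Jiang [12] amortizes a cutting plane method over successive reductions of dimension.

The gain concerns oracle calls. The remaining work is a polynomial of high degree, and the bound is quadratic rather than linear in $\log U$.

## 2 Convex Cost Submodular Flows and Exchange Capacities

Let $G=(V,A)$ be a directed graph with $n\ge2$ vertices and $m\ge1$ arcs, and let $\underline c,\overline c:A\to\mathbf Z$ be its capacities. The boundary $\partial\varphi(v)$ of a flow $\varphi$ is its outflow minus its inflow at $v$. Let $f:2^V\to\mathbf Z$ be submodular with $f(\emptyset)=f(V)=0$. The slack of $X$ at $x\in\mathbf R^V$ is $\rho_x(X)=f(X)-x(X)$, and the base polyhedron is

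$$\mathrm B(f)=\{x\mid x(V)=0,\ \rho_x(X)\ge0\ (X\subseteq V)\}.$$

Given convex functions $\gamma_a$, we consider the following problem:

$$\begin{array}{ll}\text{Minimize}&\gamma(\varphi)=\sum_{a\in A}\gamma_a(\varphi(a))\\ \text{subject to}&\underline c\le\varphi\le\overline c,\quad \partial\varphi\in\mathrm B(f),\quad\varphi\in\mathbf Z^A.\end{array}\tag{1}$$

We are given a positive integer $U$ bounding $|\underline c|$, $|\overline c|$ and $|f|$. Each $\gamma_a$ can be evaluated at the integers between its capacities. These values are rational, with numerators and denominators of at most $\ell$ bits for a given $\ell$. We interpolate $\gamma_a$ linearly between consecutive integers.

Write $\chi_X$ for the characteristic vector of $X$. For a base $x$ and distinct $u,v\in V$, the exchange capacity is

$$\max\{\lambda\mid x+\lambda(\chi_u-\chi_v)\in\mathrm B(f)\}=\min\{\rho_x(X)\mid u\in X,\ v\notin X\}.\tag{2}$$

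The oracle returns this number and nothing else, and it may be called only at a base. We have no other access to $f$, except that one integral base is given.

THEOREM 1. *Under these assumptions, a deterministic algorithm solves (1), or finds it infeasible, with $\mathrm O(n^2\log^3n\,\log^2(nmU))$ oracle calls at rational bases. Its running time is polynomial in $n$, $m$, $\log U$ and $\ell$.*

We first normalize the problem. Add a path of artificial arcs through all vertices, with capacities $\pm(m+1)U$ and costs $2^{\ell+2}m|t|$. Any integral flow within the capacities then extends to one whose boundary is the given base. An optimal solution uses an artificial arc exactly when the original problem is infeasible. After a translation, $\varphi=0$ is feasible. The values of $m$ and $U$ have grown only polynomially in $nmU$, and we reuse $m$, $U$ and $\ell$ for the new instance. Every base now satisfies $|x(v)|\le U$ and $\rho_x(X)\le2U$.

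Next add $2^{-2m\ell-1}(2U+1)^{-i}t$ to the cost of the $i$th arc. Distinct integral vectors within the capacities then have costs that differ by at least

$$\Delta_{\min}=2^{-2m\ell-1}(2U+1)^{-m}.$$

Hence the optimal solution $\varphi^*$ is unique. Put $x^*=\partial\varphi^*$.

We use the following known facts.

- **Greedy algorithm [6].** Let $\widehat f(p)=\max\{\langle p,x\rangle\mid x\in\mathrm B(f)\}$. If $p$ is a constant plus $\sum_i\lambda_i\chi_{Y_i}$, where $\lambda_i\ge0$ and the $Y_i$ form a chain, then $\widehat f(p)=\sum_i\lambda_if(Y_i)$. This holds for real-valued submodular functions as well.
- **Integrality [4].** With integral data, the real flows satisfying the capacity and base constraints form an integral polytope.
- **Sparsification [1].** For any weighted undirected graph, one can find in deterministic polynomial time a reweighted subgraph with $\mathrm O(n)$ edges in which every cut has between one and two times its original weight.
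- **Ellipsoid method [9].** A linear program with inequalities of polynomial length and polynomial time separation can be solved in polynomial time, together with its dual. The method also maximizes a computable concave function, to a prescribed additive error, over a convex body with a separation routine and known inner and outer radii.

Throughout, $\log$ is the binary logarithm, $\|\cdot\|$ is the Euclidean norm, and $L=\lceil\log(2n^2)\rceil\ge3$.

## 3 A Routing Theorem for Base Polyhedra

Fix two bases $x,y$, and put $g=y-x$ and $\sigma=\rho_x+\rho_y$. The function $\sigma$ is nonnegative and submodular, and it vanishes at $\emptyset$ and $V$. Since $|g(X)|\le\sigma(X)$ for every $X$, both $g$ and $-g$ belong to $\mathrm B(\sigma)$. In particular, $\widehat\sigma\ge0$.

A set *separates* two vertices if it contains exactly one of them. The *atoms* of a family of sets are the classes of vertices that none of its members separates. If $\sigma$ vanishes on a family, uncrossing shows that $g$ sums to zero on each atom. The following lemma is a quantitative form of this fact.

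LEMMA 2. *Let $X_1,\dots,X_k\subseteq V$ with $k\le n^2$, and put $W=\sum_j\sigma(X_j)$. Then the sum of $|g(Z)|$ over the atoms $Z$ of this family is at most $14LW$.*

*Proof.* Let $\xi_1,\dots,\xi_k$ be independent, each taking the value $i\in\{1,\dots,L\}$ with probability $2^{i-1}/(2^L-1)$. Put $p_\xi=\sum_j\xi_j\chi_{X_j}$ and

$$\kappa(F)=\mathbf E\,[\,\widehat\sigma(p_\xi+\chi_F)+\widehat\sigma(p_\xi-\chi_F)-2\widehat\sigma(p_\xi)\,]\qquad(F\subseteq V).\tag{3}$$

Convexity gives $\kappa\ge0$, and $\kappa(\emptyset)=0$. For a nonnegative integral vector $p$, we have

$$\widehat\sigma(p+\chi_F)=\sum_{i\ge1}\sigma\bigl(\{p\ge i\}\cup(F\cap\{p=i-1\})\bigr),$$

which is submodular in $F$. We also have $\widehat\sigma(p-\chi_F)=\widehat\sigma(p+\chi_{V-F})$. Thus $\kappa$ is symmetric and submodular. Being nonnegative, it is subadditive under unions, intersections and differences.

We first show that

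$$\sum_j\kappa(X_j)\le3LW.\tag{4}$$

Choose a maximizer $w_\xi$ of $\langle p_\xi,\cdot\rangle$ over $\mathrm B(\sigma)$, and put $s_j(\xi)=\sigma(X_j)-w_\xi(X_j)\ge0$. Then

$$\sum_js_j(\xi)\le\sum_j\xi_js_j(\xi)=\sum_j\xi_j\sigma(X_j)-\widehat\sigma(p_\xi)\le LW.$$

Consider the bracket in (3) for $F=X_j$. Subadditivity of $\widehat\sigma$ gives $\widehat\sigma(p_\xi+\chi_{X_j})-\widehat\sigma(p_\xi)\le\sigma(X_j)$.

If $\xi_j\ge2$, let $\xi'$ be obtained by lowering $\xi_j$ by one. Then $\widehat\sigma(p_\xi)-\widehat\sigma(p_{\xi'})\ge w_{\xi'}(X_j)$, so the bracket is at most $s_j(\xi')$. As $\xi$ is twice as likely as $\xi'$, this case contributes at most $2\mathbf E s_j(\xi)$.

If $\xi_j=1$, the bracket is at most $\sigma(X_j)+\widehat\sigma(p_\xi-\chi_{X_j})\le LW$. This case has probability at most $1/n^2$. Summing both contributions over $j$ gives (4).

We now follow Razborov [14]. Let $R_j$ be a uniformly random union of atoms of $X_1,\dots,X_j$. If $R,R'$ are independent copies of $R_{j-1}$, then $R_j$ is distributed as

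$$(R\cap X_j)\cup(R'-X_j)=(R\cup(V-X_j))\cap(R'\cup X_j).$$

Apply subadditivity to both expressions, add, and take expectations. Since $R$ and $R'$ have the same distribution,

$$\begin{aligned}2\mathbf E\kappa(R_j)&\le\mathbf E[\kappa(R\cap X_j)+\kappa(R\cup X_j)]+\mathbf E[\kappa(R-X_j)+\kappa(R\cup(V-X_j))]\\&\le2\mathbf E\kappa(R_{j-1})+2\kappa(X_j).\end{aligned}$$

As $\kappa(R_0)=0$, it follows from (4) that $\mathbf E\kappa(R_k)\le3LW$.

Let $F$ be the union of the atoms $Z$ with $g(Z)>0$. It is the symmetric difference of $R_k$ and $R_k\triangle F$, each of which is a uniformly random union of atoms. Subadditivity therefore gives $\kappa(F)\le4\mathbf E\kappa(R_k)\le12LW$. Finally,

$$\sum_Z|g(Z)|=2g(F)=\mathbf E[\langle g,p_\xi+\chi_F\rangle+\langle-g,p_\xi-\chi_F\rangle]\le\kappa(F)+2\mathbf E\widehat\sigma(p_\xi)\le14LW.\qquad\square$$

For a nonnegative flow $\psi$ on the complete directed graph on $V$, let $\psi[X]$ be the total flow on the arcs whose ends are separated by $X$. Both directions count positively.

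THEOREM 3. *For any $x,y\in\mathrm B(f)$ there is a nonnegative flow $\psi$ on the complete directed graph with $\partial\psi=y-x$ and*

$$\psi[X]\le210L^3\,(\rho_x(X)+\rho_y(X))\qquad(X\subseteq V).$$

*Proof.* For weights $\lambda_X\ge0$, let $d(u,v)$ be the total weight of the sets separating $u$ and $v$. By Farkas' lemma, it suffices to prove

$$\langle p,g\rangle\le210L^3\sum_X\lambda_X\sigma(X)\tag{5}$$

whenever $|p(u)-p(v)|\le d(u,v)$ for all $u,v$. By Carathéodory's theorem, we may keep $d$ and the right-hand side unchanged while assuming that at most $\binom n2+1\le n^2$ weights are positive.

For each $j\in\mathbf Z$, select every set $X$ independently with probability

$$q_{X,j}=\begin{cases}\min\{1,L\lambda_X/2^j\}&(\lambda_X\ge2^j/n^2),\\0&(\text{otherwise}).\end{cases}$$

The sets in the second case have total weight at most $2^j$. Hence a pair with $d(u,v)>2^{j+1}$ remains unseparated with probability at most $e^{-L}\le1/(2n^2)$. By the union bound and Markov's inequality, some outcome $\mathcal X_j$ has atoms of $d$-diameter at most $2^{j+1}$ and satisfies

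$$W_j:=\sum_{X\in\mathcal X_j}\sigma(X)\le2\sum_Xq_{X,j}\sigma(X).$$

Let $p_j(v)$ be the minimum of $p$ on the atom of $\mathcal X_j$ containing $v$. Then $0\le p-p_j\le2^{j+1}$. For large $j$ the family is empty, so that $p_j$ is constant and $\langle p_j,g\rangle=0$. The difference $p_j-p_{j+1}$ is constant on the atoms of $\mathcal X_j\cup\mathcal X_{j+1}$, and its entries have absolute value at most $2^{j+2}$. Lemma 2 yields

$$\langle p,g\rangle=\sum_j\langle p_j-p_{j+1},g\rangle\le14L\sum_j2^{j+2}(W_j+W_{j+1})\le168L\sum_X\sigma(X)\sum_j2^jq_{X,j}.$$

In the inner sum, the terms with $2^j\le\lambda_X$ total at most $2\lambda_X$. At most $L$ other terms are nonzero, and each is at most $L\lambda_X$. Since $168(L^2+2)\le210L^2$, we obtain (5). $\square$

## 4 An Inscribed Ellipsoid Algorithm

Each iteration chooses a destination and a flow leading to it from a fixed base $x_0$, and tries to follow the flow by exchanges. A failure reveals a set together with its value of $f$. A success yields an inequality derived from the costs. We use the parameters

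$$\alpha=420L^3,\qquad\varepsilon=\frac1{10^6n^3mU^2},\qquad\theta=\frac\varepsilon{3nU},\qquad\eta=10^{-3}.$$

### The starting base

Compute all exchange capacities at the base $0$, and draw an arc $(u,v)$ whenever the capacity is positive, hence at least one. The sets with $f(X)=0$ are closed under union and intersection. By (2), they are therefore exactly the sets that no arc leaves.

Call the weakly connected components of this graph simply *components*. Each component $C$ has $f(C)=f(V-C)=0$. Submodularity then gives $f(X)=\sum_Cf(X\cap C)$, and every base sums to zero on each component.

A set is *proper* if it is a nonempty proper subset of a component. A base is *interior* if all proper sets have positive slack. Put

$$x_0=n^{-2}\sum_{(u,v)}(\chi_u-\chi_v),$$

where the sum is over the arcs just drawn. This is an average of $n^2$ bases, among which are $0$ and all these vectors $\chi_u-\chi_v$. A proper set $X$ separates the ends of some arc $(u,v)$. If $u\in X$, its slack at $0$ is at least one. If $v\in X$, its slack at $\chi_u-\chi_v$ is at least one. Hence

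$$\rho_{x_0}(X)\ge n^{-2}\qquad(X\text{ proper}).\tag{6}$$

### Plans

The algorithm keeps a family $\mathcal F$ of proper sets whose values of $f$ are known. It also keeps a list $\mathcal C$ of *cost cuts* $(b,\beta)\in\mathbf R^V\times\mathbf R$, which will satisfy

$$\|b\|_\infty\le1,\qquad\langle b,x^*\rangle\le\beta-\varepsilon.\tag{7}$$

Both are initially empty, and nothing is ever removed.

A *plan* $(z,E,\psi)$ consists of a vector $z\in\mathbf R^V$, a symmetric positive semidefinite matrix $E$, and a flow $\psi$ on the ordered pairs lying in a common component, such that

$$z=x_0+\partial\psi,\qquad0\le\psi\le4\alpha U,\qquad|z(v)|+\|E\chi_v\|\le2U\quad(v\in V),\tag{8}$$

$$\|E\chi_X\|\le\rho_z(X),\qquad\psi[X]\le\alpha(\rho_{x_0}(X)+\rho_z(X))\qquad(X\in\mathcal F),\tag{9}$$

$$\langle b,z\rangle+\|Eb\|\le\beta\qquad((b,\beta)\in\mathcal C).\tag{10}$$

The plans form a compact convex set. Define

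$$K_\psi=n^{-3}I+\sum_{(u,v)}\psi(u,v)(\chi_u-\chi_v)(\chi_u-\chi_v)^\top,\qquad\Phi=\ln\det E+\ln\det K_\psi .$$

The function $\Phi$ is concave, and $\chi_X^\top K_\psi\chi_X=\psi[X]+|X|/n^3$. Let $\Phi^*$ be the maximum of $\Phi$ over the current plans. A plan is *good* if $\Phi\ge\Phi^*-\eta/2$.

LEMMA 4. *As long as (7) holds, $|\Phi^*|=\mathrm O(n\log(nmU))$, and a rational good plan can be found in time polynomial in the length of (8)–(10).*

*Proof.* The upper bound on $\Phi^*$ follows from (8) and Hadamard's inequality.

For the lower bound, take $z=x^*+\theta(x_0-x^*)$ and $E=\theta n^{-3}I$. Let $\psi$ be the flow of Theorem 3 for the bases $x_0$ and $z$. It stays within components, because they have zero slack at both bases. By (6), proper sets have $\rho_z(X)\ge\theta/n^2$. Moreover, $\|z-x^*\|_1\le2nU\theta=2\varepsilon/3$. Thus (8)–(10) hold, and $\Phi\ge n\ln(\theta/n^6)$.

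Apart from $\psi\ge0$, this plan satisfies every inequality with a slack at least inverse polynomial in $nmU$. Here we use that $\alpha$ is twice the factor in Theorem 3. After $z$ is eliminated, the plans therefore contain a ball of inverse polynomial radius, and the ellipsoid method applies. $\square$

The next lemma shows that nearly optimal plans resemble one another.

LEMMA 5. *If two plans $(z,E,\psi)$ and $(z',E',\psi')$ both have $\Phi\ge\Phi^*-\eta$, then for every $b\in\mathbf R^V$,*

$$\|Eb\|\le1.1\|E'b\|,\qquad b^\top K_\psi b\le1.1\,b^\top K_{\psi'}b,\qquad|\langle b,z'-z\rangle|\le0.1\|Eb\|.$$

*Proof.* Choose linear coordinates $b_1,\dots,b_n$ for $b$ in which $\|Eb\|^2=\sum b_i^2$ and $\|E'b\|^2=\sum d_i^2b_i^2$, with $d_i>0$. We construct two plans, both with center $(z+z')/2$ and flow $(\psi+\psi')/2$. Each is specified by the quadratic form $\|E''b\|^2$ of its matrix $E''$. Every constraint involving the matrix has the form $\langle b,z\rangle+\|Eb\|\le\beta$, and the other constraints are linear. The value of any plan exceeds the average of the two given values by at most $\eta$.

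First take the form $\sum((1+d_i)/2)^2b_i^2$. It gives a plan by the triangle inequality. If $e_1,\dots,e_n$ are the eigenvalues of $K_\psi^{-1}K_{\psi'}$, we obtain

$$\sum_i\ln\frac{1+d_i}{2\sqrt{d_i}}+\sum_i\ln\frac{1+e_i}{2\sqrt{e_i}}\le\eta.$$

All terms are nonnegative, and $\ln(2.1/(2\sqrt{1.1}))>\eta$. Hence every $d_i$ and $e_i$ lies between $1/1.1$ and $1.1$. This proves the first two claims.

Next write $\tau(b)=\langle b,z'-z\rangle/2=\sum\tau_ib_i$, and take the form $\sum d_ib_i^2+\tau(b)^2$. For a constraint $(b,\beta)$, put $s=\beta-\langle b,z+z'\rangle/2$. Then $s+\tau(b)\ge\|Eb\|$ and $s-\tau(b)\ge\|E'b\|$. Thus $s\ge0$ and

$$s^2-\tau(b)^2\ge\|Eb\|\,\|E'b\|\ge\sum d_ib_i^2.$$

So this form also gives a plan. Comparing values yields $\frac12\ln(1+\sum\tau_i^2/d_i)\le\eta$. Hence $\sum\tau_i^2\le1.1(e^{2\eta}-1)<1/400$, and the last claim follows from the Cauchy–Schwarz inequality. $\square$

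### Following a plan

After the construction of $x_0$, the oracle is used only in the procedure of the next lemma.

LEMMA 6. *Given a rational plan $(z,E,\psi)$, we can find, in polynomial time and with $\mathrm O(\alpha n\log(1/\theta))$ oracle calls, either a base $y$ with $\|y-z\|_1\le\varepsilon$, or a proper set $X$ and its value $f(X)$ such that*

$$\rho_z(X)\le0\qquad\text{or}\qquad\psi[X]\ge4\alpha(\rho_{x_0}(X)+\rho_z(X)).\tag{11}$$

*Proof.* Sparsify the undirected graph with weights $\psi(u,v)+\psi(v,u)$. Every cut $X$ of the result has weight at least $\psi[X]\ge|z(X)-x_0(X)|$. A maximum flow computation therefore gives a nonnegative flow $\widetilde\psi$ on $\mathrm O(n)$ arcs, all within components, with

$$\partial\widetilde\psi=z-x_0,\qquad\widetilde\psi[X]\le2\psi[X]\quad(X\subseteq V).$$

Put $x_s=(1-s)x_0+sz$. Since $\|z-x_0\|_1\le3nU$, we have $\|x_\theta-x_0\|_1\le\varepsilon$ and $\|x_{1-\theta}-z\|_1\le\varepsilon$. By (6), $x_\theta$ is an interior base.

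We move a point $y$ from $x_\theta$ to $x_{1-\theta}$ in stages. A stage goes from $x_s$ to $x_{s'}$, where

$$s'=\min\{1-\theta,\ s+\mu/(8\alpha)\},\qquad\mu=\min\{s,1-s\}.$$

There are $\mathrm O(\alpha\log(1/\theta))$ stages. In a stage, we take the arcs $(u,v)$ of $\widetilde\psi$ in turn and ask for the exchange capacity at $y$. If it exceeds $\lambda=(s'-s)\widetilde\psi(u,v)$, we add $\lambda(\chi_u-\chi_v)$ to $y$, which remains an interior base. If every exchange succeeds, we return $y=x_{1-\theta}$.

Otherwise we stop at the first arc $(u,v)$ whose capacity is at most $\lambda$. Let $C$ be its component. The intersection of $C$ with a minimizer in (2) is again a minimizer, and minimizers are closed under union. Let $X$ be the largest minimizer contained in $C$.

To find $X$, let $q$ be a common denominator of the entries of $y$. All slacks are multiples of $1/q$. Since $y$ is interior, $y+(\chi_w-\chi_v)/q$ is a base for each $w\in C-\{v\}$. The capacity of $(u,v)$ at this base is smaller than at $y$ exactly when $w\in X$. Thus fewer than $n$ further calls determine $X$, and $f(X)$ is $y(X)$ plus the capacity at $y$.

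The slack $\rho_{x_s}(X)$ is exhausted by the exchanges of the current stage, including the refused one. Hence

$$\rho_{x_s}(X)\le(s'-s)\widetilde\psi[X]\le\mu\,\psi[X]/(4\alpha).$$

If $\rho_z(X)>0$, the left-hand side is at least $\mu(\rho_{x_0}(X)+\rho_z(X))$. This gives (11). $\square$

### Cost cuts

The costs may have many different orders of magnitude. We pass from one to the next without calling the oracle. For this purpose the algorithm keeps a *frame*, consisting of:

- a box $J=\prod_aJ_a$ with integral bounds, lying within the capacities and containing $\varphi^*$;
- a family $\mathcal T$ of sets with linearly independent characteristic vectors, known values of $f$, and zero slack at $x^*$;
- a vector $p$ in the span of these characteristic vectors;
- a number $\Delta>0$ such that the term of each arc $a$ in the separable function $\widetilde\gamma(\varphi)=\gamma(\varphi)+\langle p,\partial\varphi\rangle$ varies by at most $\Delta$ on $J_a$.

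Initially $J$ is given by the capacities, $\mathcal T=\emptyset$, $p=0$ and $\Delta=2^{\ell+2}$. The box will only shrink and $\mathcal T$ will only grow. Thus the set

$$D=\{\varphi\in J\mid\partial\varphi(X)=f(X)\ (X\in\mathcal T)\}$$

only shrinks. It contains $\varphi^*$, and $\widetilde\gamma-\gamma$ is constant on it. Define

$$h(\varphi,x)=\widetilde\gamma(\varphi)+(m+1)\Delta\Bigl(\|\partial\varphi-x\|_1+\sum_{X\in\mathcal T}\rho_x(X)\Bigr),\qquad\Gamma(x)=\min_{\varphi\in J}h(\varphi,x),$$

and put $h^*=\widetilde\gamma(\varphi^*)$. We call the expression in the large parentheses the *penalty*.

LEMMA 7. *An integral pair $(\varphi,x)\in J\times\mathrm B(f)$ has $h\ge h^*+\Delta$ if its penalty is positive, and $h=h^*+\gamma(\varphi)-\gamma(\varphi^*)\ge h^*$ otherwise. Every real pair in $J\times\mathrm B(f)$ is a convex combination of integral ones, with the same average value of $h$.*

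*Proof.* A positive integral penalty is at least one, while $\widetilde\gamma$ varies by at most $m\Delta$ on $J$. If the penalty is zero, then $\varphi$ is feasible for (1) and lies in $D$. This proves the first statement.

For a real pair, confine every entry of $\varphi$ and of $x-\partial\varphi$ between its floor and its ceiling. The function $h$ is affine on the resulting part of $J\times\mathrm B(f)$. This part is a submodular flow polytope with integral data: add a new vertex of boundary zero, and let an arc from each $v$ to it carry $x(v)-\partial\varphi(v)$. Hence its vertices are integral. $\square$

It follows that $\Gamma\ge h^*$ on $\mathrm B(f)$. The function $\Gamma$ is convex on $\mathbf R^V$, and the entries of its subgradients have absolute value at most $\Lambda=(n+1)(m+1)\Delta$.

When Lemma 6 returns a base $y$, we compute a minimizer $\varphi_y$ in the definition of $\Gamma(y)$ and a subgradient $\Lambda b$ of $\Gamma$ at $y$. The cost cut at $y$ is $(b,\beta)$ with

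$$\beta=\varepsilon\lceil\langle b,y\rangle/\varepsilon\rceil+\varepsilon.$$

If $\varphi\in D$ and $\gamma(\varphi)\le\gamma(\varphi^*)$, then $\Gamma(\partial\varphi)\le\widetilde\gamma(\varphi)\le h^*\le\Gamma(y)$. Therefore

$$\langle b,\partial\varphi\rangle\le\langle b,y\rangle\le\beta-\varepsilon\qquad(\varphi\in D,\ \gamma(\varphi)\le\gamma(\varphi^*)).\tag{12}$$

This remains true as $D$ shrinks, and it implies (7). The cut is added to $\mathcal C$ if $\|Eb\|>4\varepsilon$. Otherwise we make progress on the frame.

LEMMA 8. *Let $(z,E,\psi)$ be a good plan, let $y$ be a base with $\|y-z\|_1\le\varepsilon$, and suppose that the cost cut at $y$ has $\|Eb\|\le4\varepsilon$. If $\Delta\le\Delta_{\min}$, then rounding $\varphi_y$ to the nearest integral vector gives $\varphi^*$. Otherwise a frame with parameter $\Delta/2$ can be found in polynomial time without oracle calls.*

*Proof.* Let $Q$ be the polytope of vectors $x$ such that $(x,0,\psi')$ satisfies (8) and (9) for some $\psi'$. Theorem 3 gives $\mathrm B(f)\subseteq Q$. Solve the linear program

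$$\min\{\gamma(\varphi)\mid\varphi\in D,\ \partial\varphi\in Q\}.\tag{13}$$

Let $\varphi^\circ$ be its solution and put $x^\circ=\partial\varphi^\circ$. Since $\gamma(\varphi^\circ)\le\gamma(\varphi^*)$, (12) shows that $x^\circ$ satisfies all cuts in $\mathcal C$. Hence $(x^\circ,0,\psi^\circ)$ is a plan for some $\psi^\circ$.

Mix this plan, with weight $\zeta=\eta/(8n)$, into the good plan. The value of $\Phi$ falls by at most $-2n\ln(1-\zeta)\le\eta/2$. Lemma 5 gives $\zeta|\langle b,x^\circ-z\rangle|\le0.4\varepsilon$, and so $|\langle b,x^\circ-y\rangle|\le3201n\varepsilon$.

Put $\delta=\Delta/(24nU^2)$, which is at least $3201n\varepsilon\Lambda$. The subgradient inequality and $\Gamma(x^\circ)\le\widetilde\gamma(\varphi^\circ)$ yield

$$\widetilde\gamma(\varphi^\circ)\le h^*\le\Gamma(y)\le\widetilde\gamma(\varphi^\circ)+\delta.\tag{14}$$

By Lemma 7, $(\varphi_y,y)$ is therefore the mean of a random integral pair for which $h-h^*$ is nonnegative and has mean at most $\delta$.

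Suppose $\Delta\le\Delta_{\min}$. Every integral pair other than $(\varphi^*,x^*)$ then has $h\ge h^*+\Delta$. Markov's inequality gives $\|\varphi_y-\varphi^*\|_\infty\le2U\delta/\Delta<1/2$, as required.

Otherwise take optimal dual multipliers for (13). They give $\pi\in\mathbf R^V$ and a vector $q$ in the span of $\{\chi_X\mid X\in\mathcal T\}$ with two properties:

- $x^\circ$ maximizes $\langle\pi,\cdot\rangle$ over $Q$;
- $\varphi^\circ$ minimizes $\gamma(\varphi)+\langle\pi+q,\partial\varphi\rangle$ over $J$.

Let $\overline\gamma_a$ be the term of arc $a$ in the last function, shifted to have minimum zero on $J_a$. Write $\pi$ as a constant plus $\sum_i\lambda_i\chi_{Y_i}$, where $\lambda_i>0$ and the at most $n-1$ sets $Y_i$ form a chain. Since $\langle\pi,x^\circ\rangle\ge\widehat f(\pi)$, every $\varphi\in D$ with $\partial\varphi\in\mathrm B(f)$ satisfies

$$\gamma(\varphi)-\gamma(\varphi^\circ)\ge\sum_a\overline\gamma_a(\varphi(a))+\sum_i\lambda_i\rho_{\partial\varphi}(Y_i).\tag{15}$$

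All terms on the right are nonnegative. For $\varphi=\varphi^*$, the left-hand side is at most $\delta$ by (14).

Replace $J_a$ by the interval spanned by the integers $t\in J_a$ with $\overline\gamma_a(t)\le\delta$. It can be found by binary search, and it contains $\varphi^*(a)$. Call $Y_i$ *heavy* if $\lambda_i>6U\delta$. By (15) and integrality, heavy sets have zero slack at $x^*$.

We also need their values of $f$. By Lemma 7 and (15), an integral pair in which a heavy set $Y_i$ has positive slack satisfies

$$h-h^*\ge\min\{\Delta,\lambda_i-\delta\}\ge5U\delta.$$

Our random pair has this property with probability at most $1/(5U)$. Since slacks are at most $2U$, we get $0\le\rho_y(Y_i)\le2/5$. Thus $f(Y_i)=\lceil y(Y_i)\rceil$.

Extend $\mathcal T$ by heavy sets, maximally subject to linear independence. Replace $p$ by $q+\sum_{Y_i\text{ heavy}}\lambda_i\chi_{Y_i}$. The term of $a$ in the new $\widetilde\gamma$ differs from $\overline\gamma_a$ by an affine function whose slope has absolute value at most $6(n-1)U\delta$. On the new interval, it therefore varies by at most

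$$\delta+12(n-1)U^2\delta\le12nU^2\delta=\Delta/2.\qquad\square$$

### The algorithm and its analysis

The whole procedure can now be written as follows.

```
algorithm inscribed ellipsoid
begin
    compute the components and x₀;
    ℱ := ∅;  𝒞 := ∅;  set up the initial frame;
    repeat
    begin
        find a good plan (z, E, ψ) and follow it by Lemma 6;
        if a set X is returned then add X to ℱ
        else begin {a base y is returned}
            compute φ_y and the cost cut (b, β) at y;
            while ‖Eb‖ ≤ 4ε do
            begin
                if Δ ≤ Δ_min then return the rounding of φ_y;
                replace the frame by Lemma 8;
                recompute φ_y and (b, β) at the same y;
            end;
            add (b, β) to 𝒞;
        end
    end
end.
```

LEMMA 9. *Each addition to $\mathcal F$ or $\mathcal C$ lowers $\Phi^*$ by at least $\eta$.*

*Proof.* Suppose not, and let $(z',E',\psi')$ be an optimal plan after the addition. It was also a plan before the addition, so Lemma 5 applies to it and the good plan $(z,E,\psi)$. For every $b$ we obtain

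$$\langle b,z'-z\rangle+\|E'b\|\ge(1/1.1-0.1)\|Eb\|\ge0.8\|Eb\|.\tag{16}$$

If a cost cut $(b,\beta)$ was added, then $\beta\le\langle b,z\rangle+3\varepsilon$. By (10), the left-hand side of (16) is at most $3\varepsilon$. This contradicts $\|Eb\|>4\varepsilon$.

If a set $X$ with $\rho_z(X)\le0$ was added, take $b=\chi_X$. By (9), the left-hand side of (16) is nonpositive. This is impossible because $E$ is nonsingular.

In the remaining case, $\rho_z(X)>0$ and the second alternative of (11) holds. Put $r=\rho_{x_0}(X)+\rho_z(X)$ and $r'=\rho_{x_0}(X)+\rho_{z'}(X)$. Lemma 5 and (9) give

$$r'\le r+0.1\|E\chi_X\|\le r+0.11\|E'\chi_X\|\le r+0.11r',$$

so that $r'\le1.2r$. By (6), $|X|/n^3\le n^{-2}\le r$. Using Lemma 5 and (9) again,

$$4\alpha r\le\psi[X]\le1.1\,(\psi'[X]+|X|/n^3)\le1.1\,(1.2\alpha+1)\,r,$$

which is a contradiction. $\square$

*Proof of Theorem 1.* By Lemmas 4 and 9, there are $\mathrm O(n\log(nmU))$ iterations. The frame is replaced $\mathrm O(m(\ell+\log(2U)))$ times in total. Hence the algorithm terminates, and by Lemma 8 it returns $\varphi^*$.

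The construction of $x_0$ uses fewer than $n^2$ oracle calls. By Lemma 6, each iteration uses $\mathrm O(n\log^3n\,\log(nmU))$ calls. This gives the stated total.

It remains to check that the lengths of the numbers do not accumulate. Both (13) and the evaluation of $\Gamma$ are linear programs, since the epigraph of $\gamma_a$ can be separated by evaluating $\gamma_a$ at two consecutive integers.

Apart from $\gamma$, the program (13) involves only $x_0$ and integers polynomial in $nmU$. Thus each new $p$ has polynomial length, regardless of earlier frames. We take the subgradient $\Lambda b$ from a basic dual solution. The dual feasible region does not depend on $y$, so $b$ has polynomial length as well. The number $\beta$ is a multiple of $\varepsilon$ of magnitude $\mathrm O(nU)$.

Consequently, the length of (8)–(10) is bounded by one fixed polynomial throughout. The same then holds for all plans and all queried bases, and every step takes polynomial time. $\square$

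## 5 A Lower Bound

A quadratic number of calls is needed already for linear costs on a tree.

THEOREM 10. *For every $k\ge1$, a deterministic algorithm for (1) that is given the base $0$, and otherwise accesses $f$ only through exchange capacities at bases, makes at least $k(k-1)$ calls on some instance with $n=2k+1$, $m=2k$, $U=k$ and linear costs in $\{0,-1\}$.*

*Proof.* Let $V=S\cup T\cup\{r\}$ with $|S|=|T|=k$. Each $u\in S$ has an arc to $r$ with capacities $[0,1]$ and unit cost $-1$. Each $v\in T$ has an arc from $r$ with capacities $[0,k]$ and cost zero.

For a hidden map $\mu:S\to T$, let $f(X)$ be the number of $u\in S\cap X$ with $\mu(u)\notin X$. This is a directed cut function. Its bases are the vectors with $x(r)=0$ and $0\le x(u)\le1$ for $u\in S$ that sum to zero on every star $\{v\}\cup\mu^{-1}(v)$.

An adversary keeps a set of candidates for each $\mu(u)$, initially $T$, such that every choice of candidates agrees with all answers so far. Call $u\in S$ *open* if it has at least two candidates. A vector that is a base for every choice must vanish at each open $u$, as changing only $\mu(u)$ shows. In particular, this holds for every queried vector $x$.

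Consider a query for the direction $\chi_u-\chi_v$. The answer is zero unless $u$ and $v$ lie in the same star. If they do, it is determined by the bounds $0\le x\le1$ on $S$. The adversary proceeds as follows.

- If $v$ is open, or if $r$ is one of the two vertices, the answer is zero for every choice.
- If neither vertex is open, the answer is already determined.
- Otherwise $u$ is open and the star of $v$ is known. The adversary removes the center of that star from the candidates of $u$, if present, and answers zero.

Thus each call removes at most one candidate.

Every optimal flow has $\partial\varphi(u)=1$ for all $u\in S$, and the boundary of the output must be a base for every remaining choice. Hence no vertex is open at termination. This requires $k(k-1)$ removals. $\square$

## 6 Conclusion

Given an initial integral base, an integral submodular flow with rational separable convex costs can be found in polynomial time from a nearly quadratic number of exchange capacities at fractional bases. When $m$ and $U$ are polynomial in $n$, this number is within a factor $\mathrm O(\log^5n)$ of the best possible for deterministic algorithms that use no other oracle for $f$. We do not know whether a combinatorial algorithm attains the same bound, or whether the factor $\mathrm O(\log^3n)$ in Theorem 3 can be replaced by a constant.
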